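# Exact Pareto-Front Batches Give a Speed-Up Logarithmic in Batch Size for Linear Bayesian Optimisation on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much parallelism can be obtained by drawing batches from the Pareto front of posterior mean and posterior standard deviation. We study the linear kernel on the unit ball of $\mathbb{R}^d$, with unit noise, $d+1$ Gaussian initial points and large $d$. Every policy that queries at most $M$ exactly Pareto-optimal points per round needs $\Omega(d/(\log d\,\log(dM)))$ rounds to improve on its initial guess by a constant fraction of the optimum. Once $M$ exceeds a fixed power of $d$, an explicit policy on the front is nearly optimal after $O(1+d/\log M)$ rounds, so the lower bound is tight up to a factor $\log d$. An unrestricted policy with the same budget needs two rounds. The example also refutes the harmonic-mean regret bound of Gupta et al. (2018). We repair that bound with an additive term, which the example shows is necessary up to logarithmic factors.

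## 1 Introduction

Batch Bayesian optimisation evaluates several points per round in order to finish in fewer rounds. A cheap way to fill a batch is to vary the balance between exploration and exploitation. Hutter et al. (2012) use confidence bounds with different weights, and Bischl et al. (2014) use multi-objective infill criteria. Gupta et al. (2018) sample the Pareto front of the posterior mean $\mu_t$ and standard deviation $\sigma_t$. Binois et al. (2021) allocate very large batches along this front by a portfolio rule. The front contains the maximisers of expected improvement and of every upper confidence bound (De Ath et al., 2021), so it also covers all mixtures of these.

Gupta et al. state that their regret bound improves by the square root of the harmonic mean of the batch sizes. One might hope to do better still by choosing points of the front carefully. We show that on a standard model no choice attains even the stated rate.

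Existing lower bounds do not address this question. Those for batched kernel bandits apply to unrestricted algorithms (Ma et al., 2026), and Ruan et al. (2021) force nearly $d$ policy switches in linear bandits by changing the action sets adversarially. On our instance an unrestricted algorithm needs only two rounds. Upper bounds for parallel optimistic and Thompson sampling methods contain a burn-in term governed by the effective dimension (Chan et al., 2021; Takeno and Iwazaki, 2026), but do not say whether diverse strategies can remove it. We know of no published lower bound on the number of rounds for the whole class of policies on the front.

The obstruction is algebraic. In the linear model, all points that the front ever offers are generated from a single vector by a rational Krylov recurrence (Ruhe, 1984). Matrices with such structure often have low numerical rank (Beckermann and Townsend, 2017). The usual estimates need the shifts of the recurrence to be separated from the spectrum, whereas here they are chosen adaptively and can move through it. Our main contributions are:

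- A lower bound of $\Omega(d/(\log d\,\log(dM)))$ rounds on the linear instance, for every way of selecting, repeating and breaking ties among exactly Pareto-optimal points;
- A policy on the front that matches it up to a factor $\log d$ for $M\ge d^{C}$;
- A counterexample to Theorem 1 of Gupta et al. (2018), and a corrected bound for their algorithm.

## 2 Problem Statement and Background

### 2.1 Batch Bayesian Optimisation

A function $f\sim\mathrm{GP}(0,k)$ on $\mathbb X$, with maximiser $x^*$, is observed with independent $\mathcal N(0,\nu^2)$ noise. In round $t$ a policy chooses $1\le n_t\le M$ points $x_t^i$, using earlier data and its own randomness. Repeats are allowed. A point is *Pareto-optimal* if no point of $\mathbb X$ is at least as good in both $\mu_{t-1}$ and $\sigma_{t-1}$ and strictly better in one.

**Definition 1** *A* front policy *queries only Pareto-optimal points.*

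Algorithm 2 of Gupta et al. queries a maximiser $x_t^{\mathrm u}$ of $\mu_{t-1}+\sqrt{\beta_t}\sigma_{t-1}$, where $\beta_t$ is an increasing GP-UCB schedule. It adds a random subsample of at most $M-1$ points from the Pareto set of

$$\mathbb X_t^+=\big\{x:\ \sigma_{t-1}(x)\ge\sigma_{t-1}(x_t^{\mathrm u}),\ \ \mu_{t-1}(x)+2\sqrt{\beta_{t+1}}\sigma_{t-1}(x)\ge\max(\mu_{t-1}-\sqrt{\beta_t}\sigma_{t-1})\big\}.$$

Any point that dominates a member of $\mathbb X_t^+$ also belongs to it. With exact optimisation, this algorithm is therefore a front policy.

### 2.2 Regret

The batch cumulative regret is $R_T^n=\sum_{t\le T}\min_i(f(x^*)-f(x_t^i))$. Let $H_T$ be the harmonic mean of $n_1,\dots,n_T$, and let $\gamma$ be the maximum information gain from $\sum_{t\le T}n_t$ observations. For $k(x,x)\le1$ and sub-Gaussian derivative suprema, Theorem 1 of Gupta et al. asserts that, at the confidence level used to set $\beta_t$,

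$$R_T^n\le\sqrt{\frac{8}{\log(1+\nu^{-2})}\,\frac{T}{H_T}\,\beta_T\gamma}+\frac{\pi^2}{6}.\tag{1}$$

### 2.3 The Linear Instance

Let $\mathbb X$ be the unit ball of $\mathbb R^d$, $k(x,x')=x^\top x'$ and $\nu=1$. Then $f(x)=\theta^\top x$ with $\theta\sim\mathcal N(0,I)$, and $f(x^*)=\|\theta\|$. The initial data are observations at $d+1$ independent points $v_i\sim\mathcal N(0,I/(2d))$. These lie in $\mathbb X$ except with exponentially small probability.

Summing over all observations $(x,y)$ up to round $t$, including the initial ones, put

$$\Lambda_t=I+\sum xx^\top,\qquad b_t=\sum yx,\qquad \Sigma_t=\Lambda_t^{-1},\qquad m_t=\Sigma_tb_t.$$

The posterior of $\theta$ is $\mathcal N(m_t,\Sigma_t)$, so $\mu_t(x)=m_t^\top x$ and $\sigma_t^2(x)=x^\top\Sigma_tx$.

We write *w.h.p.* for probability tending to one as $d\to\infty$, uniformly in $M$ and the policy. The letter $C$ denotes absolute constants that may change between occurrences. By Lemmas 2 and 3 in Supplement A, the initial guess $m_0/\|m_0\|$ attains w.h.p. a fraction $\rho+o(1)$ of the optimum, where

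$$\rho=\sqrt{2-\sqrt3}\approx0.518.$$

## 3 The Exploration/Exploitation Front on the Ball

We drop the round index. The next lemma uses the hidden convexity of trust-region problems (Ben-Tal and Teboulle, 1996).

**Lemma 1** *In the linear instance, suppose $m\ne0$. Every Pareto-optimal $x$ satisfies*

$$\|x\|=1,\qquad(\Lambda-sI)x=\kappa b\qquad\text{for some }0\le s\le\lambda_{\min}(\Lambda),\ \kappa\ge0.\tag{2}$$

*Conversely, a solution of (2) with $s<\lambda_{\min}(\Lambda)$ is Pareto-optimal.*

**Proof:** Work in an eigenbasis of $\Sigma$. Giving each $x_j$ the sign of $m_j$ preserves $\sigma$ and cannot reduce $\mu$. In the variables $p_j=x_j^2$, the mean $\sum_j|m_j|\sqrt{p_j}$ is then concave and the variance is linear. So the set of pairs lying below an attainable $(\mu,\sigma^2)$ is convex. A Pareto-optimal $x$ therefore maximises $2\kappa'\mu+s'\sigma^2$ for some non-zero $(\kappa',s')\ge0$.

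The optimality conditions for a quadratic on a ball (Moré and Sorensen, 1983) give $\eta\ge0$ with

$$(\eta I-s'\Sigma)x=\kappa'm,\qquad \eta I\succeq s'\Sigma,\qquad \eta(1-\|x\|)=0.$$

If $\eta=0$ then $s'=\kappa'=0$, so $\eta>0$. Multiplying by $\Lambda/\eta$ gives (2).

Conversely, (2) implies $2\kappa\mu(x')+s\sigma^2(x')=\|x'\|^2-(x'-x)^\top(I-s\Sigma)(x'-x)+\text{const}$. When $I-s\Sigma\succ0$, the unique maximiser on the ball is $x$. □

We call $s$ the *shift* of the query. Shift zero is pure exploitation, and larger shifts explore more.

## 4 Multi-Recommendation along the Front

Since $\Lambda_t\succeq I$, all shifts in $[0,1/2]$ give Pareto-optimal points. Our policy uses a few of them and repeats each many times, so that small differences between them can be measured.

**Algorithm 1** Batch optimisation with fixed shifts

**input** budget $M$, number of shifts $q$.

1. Set $s_i=(i-1)/(2q)$ for $i=1,\dots,q$, and set $K=\lfloor M/q\rfloor$, $T=\lfloor(d-1)/q\rfloor$.
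2. For $t=1,\dots,T$, compute $\tilde x_i=(\Lambda_{t-1}-s_iI)^{-1}b_{t-1}$ and query each $\tilde x_i/\|\tilde x_i\|$ exactly $K$ times.
3. In round $T+1$, query $m_T/\|m_T\|$.

## 5 Performance Bounds

Our main result is the following lower bound.

**Theorem 1** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds on the linear instance. For every $M\ge1$ and every front policy, w.h.p. every point queried in the first*

$$T=\left\lfloor\frac{c_\varepsilon d}{\log d\,\log(dM)}\right\rfloor$$

*rounds satisfies $f(x)\le(\rho+\varepsilon)f(x^*)$.*

**Proof:** The full argument is in Supplement B. It constructs a direction of high posterior variance that is almost orthogonal to all queries so far. This direction bounds the shifts available in the next round, which allows the construction to be repeated. □

The logarithmic dependence on $M$ is attained.

**Theorem 2** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds on the linear instance. Let $M\ge d^{C_\varepsilon}$ and $q=\lfloor\min(\log M,d)/C_\varepsilon\rfloor$. Algorithm 1 is a front policy that uses $O_\varepsilon(1+d/\log M)$ rounds, and w.h.p. its last query satisfies $f(x)\ge(1-\varepsilon)f(x^*)$.*

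**Proof:** The full argument is in Supplement C. Each uninformative batch multiplies one coefficient of the posterior mean by a large factor. That coefficient is bounded at the end, so batches are informative on average. □

To interpret these results, take the target $0.9f(x^*)$. An unrestricted policy reaches it in $O(1+d/M)$ rounds by querying each coordinate vector a constant number of times (Lemma 3). Two rounds suffice when $M\ge Cd$. A sequential policy needs $\Omega(d)$ rounds, because $\operatorname{tr}\Sigma_t\ge\operatorname{tr}\Sigma_0-t$. For $d^C\le M\le e^d$, the best speed-up of a front policy is therefore between $\Omega(\log M)$ and $O(\log d\,\log M)$.

**Corollary 1** *Bound (1) is false. On the linear instance with $M=d^2$, a fixed confidence level and exact optimisation, Algorithm 2 of Gupta et al. has $R_T^n=\Omega(d^{3/2}/\log^2d)$ w.h.p. at a horizon where the right side of (1) is $O(\sqrt d)$.*

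**Proof:** After translation, the ball lies in $[0,2]^d$. Also $k(x,x)\le1$ and $\partial f/\partial x_j=\theta_j$, so the assumptions of (1) hold. Take $T\asymp d/\log^2d$ from Theorem 1 with $\varepsilon=0.05$. Then $R_T^n\ge0.4\,T\sqrt d$ w.h.p.

Supplement D shows that the Pareto set of $\mathbb X_t^+$ is almost surely infinite, so $H_T=M$. Their schedule has $\beta_T=O(d\log d)$, and $\gamma\le\frac d2\log(1+MT/d)=O(d\log d)$. Substitution in (1) gives $O(\sqrt T\log d)=O(\sqrt d)$. □

In the method of Contal et al. (2013), variances are updated inside the batch, so their sum is controlled by the information gain. Points on the front are chosen without this update. A weaker bound survives, by a counting argument of the kind used by Chan et al. (2021) and Takeno and Iwazaki (2026).

**Proposition 1** *Let $k$ be any kernel with $k(x,x)\le1$. On the event that $f(x^*)-f(x_t^{\mathrm u})\le2\sqrt{\beta_t}\sigma_{t-1}(x_t^{\mathrm u})+t^{-2}$ for all $t$, Algorithm 2 of Gupta et al. satisfies*

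$$R_T^n\le6\sqrt{\beta_T}\,\gamma+2\nu\sqrt{3\beta_T\gamma T/H_T}+\pi^2/6.$$

This is the usual GP-UCB confidence event (Srinivas et al., 2012, Lemmas 5.2 and 5.8).

**Proof:** Put $u_t=n_t\sigma_{t-1}^2(x_t^{\mathrm u})/\nu^2$. The posterior covariance matrix $K_t$ of batch $t$ has trace at least $\nu^2u_t$. Hence

$$\sum_t\log(1+u_t)\le\sum_t\log\det(I+\nu^{-2}K_t)\le2\gamma.$$

At most $3\gamma$ rounds have $u_t\ge1$, and the remaining $u_t$ sum to at most $3\gamma$. Using $\sigma\le1$ on the former and Cauchy–Schwarz on the latter gives $\sum_t\sigma_{t-1}(x_t^{\mathrm u})\le3\gamma+\nu\sqrt{3\gamma\sum_t1/n_t}$. □

In the setting of Corollary 1, the new first term is $O((d\log d)^{3/2})$ and the others are $O(\sqrt d)$. By Theorem 1, no front policy can reduce the first term there by more than logarithmic factors.

## 6 Conclusion

On the linear instance, the exact front turns $M$ parallel evaluations into a speed-up that is logarithmic in $M$. Our bounds leave a factor $\log d$ open, and we prove no lower bound for squared-exponential or Matérn kernels.

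The lower bound also does not cover inexact solvers, and some accuracy requirement is unavoidable. A policy allowed to stray a distance $\eta$ from the front can estimate $\theta$ to constant relative accuracy in one round by finite differences, once $M\ge Cd/\eta^2$. On this instance, any speed-up beyond Theorem 1 must come from leaving the front.

## Supplementary Material

All statements concern the linear instance, with $d$ sufficiently large.

### A Preliminaries

**Lemma 2** *Fix $\delta\in(0,1)$. There is $C_\delta$ such that w.h.p.:*

*(a) The spectrum of $\Lambda_0$ lies in $[1,4]$, at most $\sqrt\delta\,d$ eigenvalues are below $1+\delta$, and $\operatorname{tr}\Sigma_0=(1-\rho^2+o(1))d$.*

*(b) Every interval in $[1+\delta,\infty)$ of length $\ell\ge(\log d)^2/d$ contains at most $C_\delta\ell d$ eigenvalues of $\Lambda_0$.*

*(c) Every real polynomial $p$ of degree below $d$ satisfies $|p(0)|\le C^d\|p(\Lambda_0)b_0\|$.*

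**Proof:** Write $A=\Lambda_0-I=\sum_iv_iv_i^\top$.

(a) The spectral distribution of $2A$ tends to the Marchenko–Pastur density $\sqrt{(4-w)/w}/(2\pi)$ on $[0,4]$, and its largest eigenvalue tends to $4$ (Bai and Silverstein, 2010). This density gives $[0,2\delta]$ mass at most $2\sqrt{2\delta}/\pi<\sqrt\delta$. It integrates $(1+w/2)^{-1}$ to $\sqrt3-1=1-\rho^2$.

(b) We adapt an argument of Erdős et al. (2009). Cover $[\delta,3]$ by consecutive intervals of length $2\eta=(\log d)^2/d$, starting at $\delta$. Suppose one has centre $E$ and contains $n\ge1+\log^2d$ eigenvalues of $A$. Put $\zeta=E+\mathrm i\eta$ and $w_i=v_i^\top(A-v_iv_i^\top-\zeta)^{-1}v_i$.

The Sherman–Morrison formula gives $\operatorname{tr}A(A-\zeta)^{-1}=\sum_i(1-(1+w_i)^{-1})$. Taking imaginary parts,

$$\frac{n\delta}{2\eta}\le\sum_{i=1}^{d+1}\frac1{\operatorname{Im}w_i}.$$

Let $\Pi_i$ be the spectral projector of $A-v_iv_i^\top$ for this interval. It is independent of $v_i$, and has rank at least $n-1$ by interlacing. Recall that $\Pr(\chi_r^2<r/2)\le e^{-r/16}$. By a union bound, w.h.p. every such projector of rank $r\ge\log^2d$, over all $i$ and all intervals, satisfies $\|\Pi_iv_i\|^2\ge r/(4d)$.

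Thus $\operatorname{Im}w_i\ge\|\Pi_iv_i\|^2/(2\eta)\ge(n-1)/(8\eta d)$, which gives $n(n-1)\le16\eta^2d(d+1)/\delta$. So $n=O_\delta(\log^2d)$, and general intervals follow by covering.

(c) Given the design, $b_0\sim\mathcal N(0,A+A^2)$. Hence $b_0=(A+A^2)^{1/2}g$ with $g$ standard normal and independent of $A$, and

$$\|p(\Lambda_0)b_0\|\ge\lambda_{\min}(A)^{1/2}\|p(\Lambda_0)g\|.$$

In a suitable orthonormal basis starting with $g/\|g\|$, we have $A=BB^\top/(2d)$ with $B$ lower bidiagonal (Dumitriu and Edelman, 2002). The entries of $B$ are independent, distributed as $\chi_{d+1},\dots,\chi_2$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ below it.

Let $\omega_j=B_{jj}B_{j+1,j}/(2d)$ be the off-diagonal entries of the tridiagonal matrix $\Lambda_0$. Since $\mathbb E\chi_r^{-1/2}\le Cr^{-1/4}$ and $d!\ge(d/e)^d$, Markov's inequality shows that w.h.p. both $\det A$ and $\prod_j\omega_j$ are at least $C^{-d}$. As $\|A\|\le3$, the same holds for $\lambda_{\min}(A)$ and for every product $\omega_1\cdots\omega_n$.

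Let $J_n$ be the leading $n\times n$ block of $\Lambda_0$, and put $P_n(z)=\det(zI-J_n)/(\omega_1\cdots\omega_n)$. The vectors $P_n(\Lambda_0)g/\|g\|$, $0\le n<d$, are the basis vectors, and $|P_n(0)|\le C^d$. Expanding $p$ in the $P_n$ and using Cauchy–Schwarz gives $|p(0)|\le C^d\|p(\Lambda_0)g\|/\|g\|$. Finally, $\|g\|\ge1$ w.h.p. □

**Lemma 3** *For any policy, w.h.p. $\|\theta\|=(1+o(1))\sqrt d$ and, for all $0\le t\le d^2$,*

$$\|m_t\|^2=d-\operatorname{tr}\Sigma_t+o(d),\qquad f(m_t/\|m_t\|)=\|m_t\|+o(\sqrt d).$$

*In particular $1\le\|m_t\|\le2\sqrt d$ and $\|b_t\|\ge1$.*

**Proof:** A Gaussian vector $Y$ with covariance at most $I$ has $\big|\|Y\|-(\mathbb E\|Y\|^2)^{1/2}\big|\le1+d^{1/4}$, except with probability $2e^{-\sqrt d/2}$. Apply this to $\theta$ under the prior and under each posterior. The second moments are $d$ and $\|m_t\|^2+\operatorname{tr}\Sigma_t$ respectively.

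Given the data, $f(m_t/\|m_t\|)$ is Gaussian with mean $\|m_t\|$ and variance at most one. A union bound proves the displayed claims. The last claims follow from $\operatorname{tr}\Sigma_t\le\operatorname{tr}\Sigma_0$, Lemma 2(a) and $\Lambda_t\succeq I$. □

### B Proof of Theorem 1

Fix $\delta\in(0,0.1)$ and set

$$N=dM,\qquad D=\lfloor\delta^2d\rfloor,\qquad a=\frac{\delta^2d}{100\log d},\qquad\Delta=\frac{8\log N}{a}.$$

We consider at most $d$ rounds, and hence at most $N$ queries. We work on the events of Lemmas 2 and 3 and the event that all these queries return $|y|\le N$. All three hold w.h.p.

Rearranging (2) shows that a query $x$ with shift $s$ satisfies

$$(\Lambda_0-sI)x=\kappa b_0+\sum_ic_ix_i,\qquad\sum_i|c_i|\le2N^3.\tag{3}$$

Here $x_i$ runs over the queries of earlier rounds and $c_i=\kappa y_i-x_i^\top x$. The bound holds because $\kappa\le\|\Lambda\|/\|b\|\le4+N$.

We need fast decreasing polynomials in the sense of Ivanov and Totik (1990). A direct construction suffices.

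**Lemma 4** *For each $s\in[0,4]$ there is a real polynomial $\psi_s$ of degree at most $D$ with $\psi_s(s)=1$ and $|\psi_s(z)|\le\min(1,e^{1-a|z-s|})$ on $[0,4]$.*

**Proof:** For odd $l$, the formula $F_l(4\sin\vartheta)=\sin(l\vartheta)/(l\sin\vartheta)$ defines a polynomial of degree $l-1$. It has $F_l(0)=1$ and $|F_l(w)|\le\min(1,4/(l|w|))$ on $[-4,4]$. For $0\le i\le\log_2(4a)$, let $l_i$ be the least odd integer that is at least $12a2^{-i}$. Put

$$\psi_s(z)=\prod_iF_{l_i}(z-s)^{2^{i+1}}.$$

If $2^i\le a|z-s|<2^{i+1}$, factor $i$ has modulus at most $3^{-2^{i+1}}\le e^{-a|z-s|}$. If $a|z-s|<1$, the bound $1$ suffices. The degree is at most $24a\log_2(8a)+16a\le D$. □

Let $(e_j,\lambda_j)$ be orthonormal eigenpairs of $\Lambda_0$, and let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\Lambda_0^ib_0:0\le i<D\}$. Call $j$ *good* if $\|\Pi e_j\|^2\le\delta$. Since $\operatorname{tr}\Pi\le D$, at most $\delta d$ indices are not good.

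**Lemma 5** *Let $j$ be good and $t\le d$. Suppose that, for each $\tau\le t$, all shifts in round $\tau$ are at most $\lambda_j-(t-\tau+1)\Delta$. Then*

$$\lambda_{\min}(\Lambda_t)\le\lambda_j+\Delta,\qquad e_j^\top\Sigma_te_j\ge1/\lambda_j-3\delta.$$

**Proof:** Put $u=e_j-\Pi e_j$, so that $\|u\|\le1$ and $e_j^\top u\ge1-\delta$. On real polynomials of degree at most $D$, define the norm

$$\|\varphi\|_*=\max_{z\in[0,4]}|\varphi(z)|e^{a|z-\lambda_j|}.$$

Let $B_\tau$ be the supremum of $|x^\top\varphi(\Lambda_0)u|$ over $\|\varphi\|_*\le1$ and all queries $x$ in rounds $1,\dots,\tau$. Set $B_0=0$.

Take a query $x$ in round $\tau$ with shift $s$, and take $\|\varphi\|_*\le1$. Write

$$\varphi(z)=\varphi(s)\psi_s(z)+(z-s)\varphi_1(z),\qquad\deg\varphi_1<D.$$

Lemma 4 and the triangle inequality give $\|\varphi(s)\psi_s\|_*\le e$. So $h=\varphi-\varphi(s)\psi_s$ has $\|h\|_*\le1+e$.

We next bound $\varphi_1=h/(z-s)$. If $|z-s|\ge1/a$, then $|\varphi_1(z)|\le a|h(z)|$. Otherwise choose an interval $J\subset[0,4]$ of length $1/a$ containing $z$ and $s$. The Markov brothers' inequality gives

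$$|\varphi_1(z)|\le\max_J|h'|\le2D^2a\max_J|h|.$$

The weight varies by at most a factor $e$ on $J$. Hence $\|\varphi_1\|_*\le21D^2a\le N^3/2$.

Now

$$x^\top\varphi(\Lambda_0)u=\varphi(s)\,x^\top\psi_s(\Lambda_0)u+\big((\Lambda_0-sI)x\big)^\top\varphi_1(\Lambda_0)u.$$

The first term has modulus at most $e^{-a(\lambda_j-s)}\le N^{-8(t-\tau+1)}$. Substitute (3) in the second term, noting that $b_0^\top\varphi_1(\Lambda_0)u=0$ by the choice of $u$. This gives

$$B_\tau\le N^{-8(t-\tau+1)}+N^6B_{\tau-1}.$$

By induction $B_\tau\le2N^{-8(t-\tau+1)}$, so $B_t\le2N^{-8}$.

Set $w=\psi_{\lambda_j}(\Lambda_0)u$. Then $\|w\|\le1$ and $e_j^\top w\ge1-\delta$. Summing over the queries, $\sum(x^\top w)^2\le N(eB_t)^2\le1/a$. Also $w^\top(\Lambda_0-\lambda_jI)w\le\max_{r\ge0}re^{2-2ar}\le2/a$. Therefore

$$w^\top\Lambda_tw\le\lambda_j\|w\|^2+3/a.$$

The Rayleigh quotient gives $\lambda_{\min}(\Lambda_t)\le\lambda_j+12/a\le\lambda_j+\Delta$. Cauchy–Schwarz gives

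$$e_j^\top\Sigma_te_j\ge\frac{(e_j^\top w)^2}{w^\top\Lambda_tw}\ge\frac{(1-\delta)^2}{\lambda_j+3/a}\ge\frac1{\lambda_j}-3\delta.\qquad\square$$

**Completion of the proof.** Let $T=\lfloor\delta/(2C_\delta\Delta)\rfloor$, which has the form required by the theorem. We may assume $T\ge1$, and then $\log N=o(d)$.

Call $\lambda_j$ *usable* if $j$ is good and $\lambda_j\ge1+\delta$. At most $(\delta+\sqrt\delta)d$ eigenvalues are not usable. Let $\zeta_0$ be the least usable eigenvalue, and let $\zeta_t$ be the least usable eigenvalue that is at least $\zeta_{t-1}+2\Delta$.

By Lemma 2(b), each step passes at most $2C_\delta\Delta d$ usable eigenvalues. Thus $\zeta_T$ exists, and at most $\delta d$ usable eigenvalues lie below it.

We claim that $\lambda_{\min}(\Lambda_t)\le\zeta_t+\Delta$ for all $t\le T$. This is clear for $t=0$. If it holds before time $t$, then by Lemma 1 every shift in round $\tau\le t$ is at most

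$$\zeta_{\tau-1}+\Delta\le\zeta_t-(t-\tau+1)\Delta.$$

Lemma 5 with $\lambda_j=\zeta_t$ completes the induction.

The same shift bounds allow us to apply Lemma 5 at time $T$ to every usable $\lambda_j\ge\zeta_T$. At most $(2\delta+\sqrt\delta)d$ indices are excluded, and each contributes at most one to $\operatorname{tr}\Sigma_0$. Hence

$$\operatorname{tr}\Sigma_T\ge\operatorname{tr}\Sigma_0-6\sqrt\delta\,d.$$

By Lemma 3, $\|m_t\|^2\le(\rho^2+6\sqrt\delta+o(1))d$ for all $t\le T$.

Given the past, the value of a query in round $t$ is Gaussian with mean at most $\|m_{t-1}\|$ and variance at most one. With probability at least $1-1/N$, no query's value exceeds its mean by more than $2\sqrt{\log N}=o(\sqrt d)$. Since $f(x^*)=(1+o(1))\sqrt d$, choosing $\delta$ small in terms of $\varepsilon$ proves the theorem. □

### C Proof of Theorem 2

Algorithm 1 is a front policy by Lemma 1, and it uses at most $1+d/q$ rounds. Let $X_t$ be the $d\times q$ matrix with columns $\tilde x_i/\|\tilde x_i\|$ in round $t$. Put

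$$Q(z)=\prod_{i=1}^q(z-s_i),\qquad S_t=X_t^\top\Sigma_{t-1}X_t+I/K.$$

Note that $|Q'(s_i)|=(i-1)!(q-i)!/(2q)^{q-1}\in[C^{-q},1]$. If $\bar y_t$ is the vector of averaged observations, Gaussian conditioning gives

$$m_t-m_{t-1}=\Sigma_{t-1}X_t\xi_t,\qquad\xi_t=S_t^{-1}(\bar y_t-X_t^\top m_{t-1}).\tag{4}$$

Given the past, $\xi_t\sim\mathcal N(0,S_t^{-1})$. Its first coordinate is therefore $\xi_{t,1}=g_t\sqrt{(S_t^{-1})_{11}}$, where the $g_t$ are independent standard normals.

**Lemma 6** $(S_t^{-1})_{11}\ge C^{-q}/\lambda_{\min}(S_t)$.

**Proof:** Drop the round index. Since $\tilde x_i=(I-s_i\Sigma)^{-1}m$, we have $1\le\|\tilde x_i\|/\|m\|\le2$. Identify real polynomials $p$ of degree below $q$ with vectors $c\in\mathbb R^q$ through

$$c_i=\frac{\|\tilde x_i\|}{\|m\|}\frac{p(s_i)}{Q'(s_i)}.$$

Then $|p(s_i)|\le|c_i|\le C^q|p(s_i)|$. Partial fractions give $Xc=p(\Lambda)Q(\Lambda)^{-1}b/\|m\|$.

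Let $c$ be a unit eigenvector for $\lambda_{\min}(S)$, with polynomial $p$. Delete from $p$ every factor $z-\zeta$ with $|\zeta|\le3/4$. This leaves a real polynomial $\hat p$, with vector $\hat c$. Comparing factors,

$$|\hat p(z)|\le4^q|p(z)|\ \ (z\ge1),\qquad|p(s_i)|\le(5/4)^q|\hat p(s_i)|,\qquad|\hat p(s_i)|\le(5/3)^q|\hat p(0)|.$$

The first inequality gives $\hat c^\top X^\top\Sigma X\hat c\le16^qc^\top X^\top\Sigma Xc$. Since $s_1=0$, the other two give $|\hat c_1|\ge C^{-q}\max(1,\|\hat c\|)$. Hence $\hat c^\top S\hat c/\hat c_1^2\le C^q\lambda_{\min}(S)$. Finally, $(S^{-1})_{11}\ge\hat c_1^2/(\hat c^\top S\hat c)$ by Cauchy–Schwarz. □

**Lemma 7** *W.h.p.* $\prod_{t\le T}\lambda_{\min}(S_t)\ge C^{-d}(4d)^{-T}$.

**Proof:** Say that a rational function $h$ *represents* the vector $h(\Lambda_0)b_0$. Let $\mathcal R_t=\{p/Q^t:\deg p<tq\}$, with $\mathcal R_0=\{0\}$, and let $V_t$ be the subspace that it represents.

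We show by induction that all queries up to round $t$ lie in $V_t$. At the same time we construct a representative $h_t\in(1+\mathcal R_t)/z$ of $m_t$. Let $\alpha_t$ be the coefficient of $z^{-t-1}$ in the Laurent expansion of $h_t$ at zero. Start with $h_0=1/z$, so $\alpha_0=1$.

By the induction hypothesis, $V_{t-1}$ contains $b_{t-1}-b_0$ and the range of $\Lambda_{t-1}-\Lambda_0$. Hence $(\Lambda_0-s_iI)\tilde x_i\in b_0+V_{t-1}$. So $\tilde x_i$ has a representative in $(1+\mathcal R_{t-1})/(z-s_i)\subset\mathcal R_t$.

For $i\ge2$, this representative has a pole of order at most $t-1$ at zero. For $\tilde x_1=m_{t-1}$, we use $h_{t-1}$. Thus $X_t\xi_t$ has a representative $h\in\mathcal R_t$ whose coefficient of $z^{-t}$ is $\alpha_{t-1}\xi_{t,1}/\|m_{t-1}\|$.

By (4), $\Lambda_0(m_t-m_{t-1})\in X_t\xi_t+V_{t-1}$. We can therefore take $h_t=h_{t-1}+(h+\tilde h)/z$ for some $\tilde h\in\mathcal R_{t-1}$. This completes the induction and gives

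$$\alpha_t=\alpha_{t-1}\,\xi_{t,1}/\|m_{t-1}\|.\tag{5}$$

Write $h_T=p/(zQ^T)$, where $\deg p\le Tq<d$. Then $\alpha_T=p(0)/Q'(0)^T$. As $p(\Lambda_0)b_0=\Lambda_0Q(\Lambda_0)^Tm_T$, we also have $\|p(\Lambda_0)b_0\|\le4^d\|m_T\|$. Lemmas 2(c) and 3 now give $|\alpha_T|\le C^d$.

On the other hand, (5) and Lemmas 3 and 6 give

$$\alpha_T^2\ge\prod_{t\le T}\frac{C^{-q}g_t^2}{4d\,\lambda_{\min}(S_t)}.$$

Since $\mathbb E|g_t|^{-1/2}<\infty$ and $T\le d$, Markov's inequality gives $\prod_tg_t^2\ge C^{-d}$ w.h.p. Combining the bounds proves the lemma. □

**Completion of the proof.** We have $\det\Lambda_t/\det\Lambda_{t-1}=\det(KS_t)$ and $d-q\le qT<d$. By Lemma 7,

$$\log\det\Lambda_T\ge q\sum_{t\le T}\log\big(K\lambda_{\min}(S_t)\big)\ge(d-q)\log K-Cqd-d\log(4d).$$

Every eigenvalue of $\Lambda_T$ is at most $4dK$. If $J$ of them are below $\sqrt K$, then $\log\det\Lambda_T\le d\log(4dK)-\frac J2\log K$. Using $\log K\ge\frac12\log M$, we obtain

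$$\frac Jd\le\frac{2q}d+\frac{C(q+\log d)}{\log K}\le\frac C{C_\varepsilon}.$$

Hence $\operatorname{tr}\Sigma_T\le J+d/\sqrt K\le\varepsilon d$ when $C_\varepsilon$ is large enough. For $\varepsilon<1$, Lemma 3 shows that the last query attains a fraction at least $\sqrt{1-\varepsilon}-o(1)\ge1-\varepsilon$ of the optimum. □

### D The Batches in Corollary 1 Are Full

We first show that, under Algorithm 2 of Gupta et al., almost surely $b_t$ lies in no eigenspace of $\Lambda_t$. This holds at $t=0$, because $\Lambda_0$ is almost surely not scalar and $b_0$ has a density given the design.

Suppose it holds for $b=b_{t-1}$ and $\Lambda=\Lambda_{t-1}$. Let $b'$ and $b''$ be non-zero projections of $b$ onto two different eigenspaces of $\Lambda$. Every Pareto-optimal point has non-negative inner product with both. Otherwise, negating its component in that eigenspace would raise $\mu$ and preserve $\sigma$.

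For $x_t^{\mathrm u}$ we have $\kappa>0$ in (2). Indeed, if $\kappa=0$ then $x_t^{\mathrm u}$ is an eigenvector, and stationarity of $\mu+\sqrt{\beta_t}\sigma$ on the sphere makes $b$ parallel to it. By (2), both inner products are therefore positive for $x_t^{\mathrm u}$. With $G=\Lambda_t-\Lambda$, it follows that $b'^\top Gb''>0$.

Given the past and the batch, $b_t$ has a density on $b+\operatorname{range}G$. If it lay in an eigenspace $E$ of $\Lambda_t$ with positive probability, this whole affine space would lie in $E$. Then $E$ would be invariant under $G$ and $\Lambda$, and would contain $b'$ and $b''$. This gives $0=b'^\top\Lambda_tb''=b'^\top Gb''$, a contradiction.

Now take $\beta\in(\beta_t,4\beta_{t+1}]$. A maximiser of $\mu_{t-1}+\sqrt\beta\sigma_{t-1}$ is Pareto-optimal. Comparing its optimality with that of $x_t^{\mathrm u}$ shows that its standard deviation is at least $\sigma_{t-1}(x_t^{\mathrm u})$. Its acquisition value is at least $\max\mu_{t-1}$, so it lies in $\mathbb X_t^+$.

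A common maximiser for two values of $\beta$ would be stationary on the sphere for both $\mu_{t-1}$ and $\sigma_{t-1}$. This would make $b_{t-1}$ an eigenvector of $\Lambda_{t-1}$, which we have excluded. The Pareto set of $\mathbb X_t^+$ is therefore infinite. □
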